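# Agnostically Learning DNF Formulae beyond Quadratic Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic learning of $s$-term DNF formulae on $n$ variables from random examples, with no restriction on the distribution or on the width of the terms. [Ding, ISAAC 2017] achieves error $\mathrm{opt}+\epsilon$ in time $2^{\tilde O(\sqrt n\cdot s)}$ for constant $\epsilon$. The best general bound we know of is $2^{\tilde O(\sqrt n\cdot s^{1/4})}$, which comes from approximate degree and is trivial once $s\ge n^2$. We give a sequence of improper learners, the first two of which run in time $2^{\tilde O((ns)^{1/3})}$ and $2^{\tilde O(\sqrt n\cdot s^{3/14})}$ for constant $\epsilon$. For every constant $\kappa<1+\sqrt2$, one of the learners handles $n^\kappa$ terms in time $2^{n^{1-\Omega(1)}}$. As a consequence, depth-three circuits with $n^\kappa$ gates are PAC learnable in such time under arbitrary distributions.

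**Keywords and phrases** Agnostic Learning, DNF Formulae, Multiplicative Weights, Inclusion-Exclusion

## 1 Introduction

DNF formulae have been a test case for learning algorithms since the PAC model was introduced [24]. When the labels are given by a polynomial-size DNF formula, [19] learns it under every distribution in time $2^{\tilde O(n^{1/3})}$. One more layer of gates makes the task much harder. For depth-three circuits of size $n^\kappa$, the recent algorithm of [7] takes time $2^{n-\Omega(n/\kappa)}$.

In the agnostic model [15, 18] the labels are arbitrary, and the learner must come within $\epsilon$ of the least error, opt, attained in the class. The standard tool is $l_1$-polynomial regression [17], which takes time $n^{O(d)}$ for a class of approximate degree $d$. For $s$-term DNF formulae, [11] obtains $d=O(\sqrt n\cdot s\log s\log^2(1/\epsilon))$. The results of [9, 6] give $d=\tilde O(\sqrt n\cdot s^{1/4})$ for constant $\epsilon$. Better degree bounds hold for small width [22, 7], but polynomial-size DNF formulae can have approximate degree $n^{1-c}$ for any constant $c>0$ [23].

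Some recent algorithms go beyond polynomial regression. A single conjunction can be agnostically learned in time $2^{\tilde O(n^{1/3})}$ [10, 8]. Unions of $n^{2-\Omega(1)}$ halfspaces, and hence DNF formulae of that size, can be agnostically learned in time $2^{O(n/\log\log n)}$ [12]. Far better bounds hold with membership queries under the uniform distribution [14]. For arbitrary distributions, we know of no earlier $2^{o(n)}$-time agnostic learner for DNF formulae with $n^2$ terms.

### 1.1 Our Results

Let $\alpha_0=\gamma_0=\frac12$, and define

$$\alpha_{h+1}=\frac{1+\alpha_h}{3+\alpha_h},\qquad \gamma_{h+1}=\frac{1+3\alpha_h+2\gamma_h}{3+\alpha_h},\qquad d_h=\big(n^{\gamma_h}s^{\alpha_h}\big)^{1/(1+\gamma_h)}. \tag{1}$$

▶ **Theorem 1.** *Fix an integer $h\ge0$. There is an algorithm that, given $s$, parameters $\epsilon,\delta\in(0,\frac12]$ and independent examples from any distribution $D$ over $\{0,1\}^n\times\{0,1\}$, outputs with probability at least $1-\delta$ a threshold circuit $f_0$ with $\mathrm{er}_D(f_0)\le\mathrm{opt}+\epsilon$. Here opt is the least error of a DNF formula with at most $s$ terms. The running time is $\mathrm{poly}(2^d,\log(1/\delta))$, where*

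$$d=d_h\cdot\log(1/\epsilon)\cdot\log^{O(1)}(8ns)$$

*and the implied constants depend only on $h$.*

The table compares the exponents of the running times for constant $\epsilon$, up to logarithmic factors.

| Result | Exponent | At $s=n$ | At $s=n^2$ | Below $n$ when |
|---|---|---|---|---|
| [11] | $n^{1/2}s$ | trivial | trivial | $s<n^{1/2}$ |
| [9, 6] | $n^{1/2}s^{1/4}$ | $n^{3/4}$ | trivial | $s<n^2$ |
| $h=0$ | $(ns)^{1/3}$ | $n^{2/3}$ | trivial | $s<n^2$ |
| $h=1$ | $n^{1/2}s^{3/14}$ | $n^{5/7}$ | $n^{13/14}$ | $s<n^{7/3}$ |
| $h=2$ | $n^{5/9}s^{5/27}$ | $n^{20/27}$ | $n^{25/27}$ | $s<n^{12/5}$ |

Thus the exponent $n^{1/2}s^{1/4}$ is lowered by a power of $n$ for every $s\le n^2$. Since $\alpha_h$ tends to $\sqrt2-1$, we also obtain the following.

▶ **Corollary 2.** *For every constant $\kappa<1+\sqrt2$ there is $c>0$ such that, for $\epsilon\ge2^{-n^c}$ and under arbitrary distributions, the following tasks take time $2^{O(n^{1-c})}\mathrm{poly}(\log(1/\delta))$:*

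1. *agnostically learning DNF formulae with at most $n^\kappa$ terms;*
2. *PAC learning depth-three AND/OR circuits with at most $n^\kappa$ gates.*

Our method does not reach all polynomial sizes, and for $s=1$ it only matches the exponent of [10, 8]. The case $h=0$ combines the technique of those papers with the expansion into conjunctions used in [22, 6]. The main contribution is the case $h\ge1$.

**Our Techniques.** By agnostic boosting [16, 13], it suffices to find some circuit that is slightly correlated with the labels whenever an unknown set $S$ of terms is. We first partition the cube into cells on which wide terms are rarely satisfied. This is a distribution-dependent counterpart of the width reduction in [4, 19].

The central step replaces $S$ by a much smaller subset. We keep a weight on every narrow term and guess a short sequence of updates in the style of Winnow [20]. One kind of update deletes the terms satisfied by a guessed example, as in [1, 10, 8]. The other raises the weights of terms that become likely when a few guessed terms are satisfied. We then discard the examples that satisfy too much weight.

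On the remaining examples, conditioning on a few terms of $S$ leaves the expected number of other satisfied terms small, apart from a small exceptional subset of $S$. This resembles the use of fingerprints and containers in [2, 21]. We thin $S$ at random and apply inclusion-exclusion, never expanding the exceptional terms. The expansion can be cut off early, and each of its summands involves only a small subset of $S$. Applying this step $h$ times gives Theorem 1.

### 1.2 Organization

Section 2 fixes notation and states the known results we use. Section 3 shows how to find correlations for formulae of bounded width. Section 4 removes the width bound and proves Theorem 1 and Corollary 2.

## 2 Preliminaries

### 2.1 Basic Notions

Boolean functions take values in $\{0,1\}$, and $\log$ has base two. Let $\ell=\lceil\log(8ns)\rceil$. We write $A\lesssim B$ if $A\le C\ell^{C}B$ for a constant $C$ that depends only on $h$.

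A *term* is a conjunction of literals, and its *width* is the number of literals. For a set $S$ of boolean functions and $r\in[0,1]$, let

$$F_S^r=\prod_{T\in S}(1-rT),\qquad F_S=F_S^1.$$

So $1-F_S$ is the DNF formula with term set $S$, and $F_\emptyset=1$. For a set or sequence $I$ of functions, $T_I$ denotes their product.

A *signed sample* is a function $g:\{0,1\}^n\to\mathbf Q$ with $\|g\|=\sum_x|g(x)|\le1$, given by the list of its nonzero values. We write

$$\langle g,F\rangle=\sum_xg(x)F(x),\qquad \mu(F)=\sum_x|g(x)|F(x),$$

and identify sets with their indicator functions. To *draw from $\mu$* is to choose $z$ with probability $|g(z)|/\|g\|$. Implementing a random choice with fair coins loses at most a factor of two in each probability, which affects none of our asymptotic bounds.

We use the small-error approximation of OR in its symmetrized form.

▶ **Theorem 3.** *([5]) There is an integer $C_0\ge1$ such that, for all integers $B,L\ge1$, some real polynomial $Q$ of degree $p\le\min(B,C_0\sqrt{BL})$ satisfies $|Q(0)-1|\le2^{-L-2}$ and $|Q(v)|\le2^{-L-2}$ for $v=1,\dots,B$.*

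Newton's formula gives

$$Q(v)=\sum_{j=0}^p\beta_j\binom vj,\qquad|\beta_j|=\Big|\sum_{i=0}^j(-1)^{j-i}\binom jiQ(i)\Big|\le2^{j+1}. \tag{2}$$

### 2.2 Agnostic Learning

Let $\mathrm{er}_D(f)=\Pr_{(x,b)\leftarrow D}[f(x)\ne b]$, and let $\widehat{\mathrm{er}}_Z(f)$ be the fraction of a sample $Z$ that $f$ misclassifies. An agnostic learner for a class $\mathcal C$ must output, with probability at least $1-\delta$, a hypothesis of error at most $\min_{f\in\mathcal C}\mathrm{er}_D(f)+\epsilon$. PAC learning is the special case in which this minimum is zero.

Our hypotheses are circuits of linear threshold gates with arbitrary weights. The following bound controls their generalization.

▶ **Theorem 4.** *([3, 25]) Threshold circuits with $n$ inputs and at most $M\ge2$ gates have VC-dimension $O(M(M+n)\log M)$. Consequently, for a sample $Z$ of size $\mathrm{poly}(M,n,1/\epsilon,\log(1/\delta))$, with probability at least $1-\delta/2$ every such circuit $f$ satisfies $|\mathrm{er}_D(f)-\widehat{\mathrm{er}}_Z(f)|\le\epsilon/4$.*

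Most of the paper concerns the following weak task.

▶ **Definition 5.** (Finder). Let $L\ge1$ be an integer. A *finder of cost $d$* for a class $\mathcal F$ *at level $L$* is a randomized algorithm that receives a signed sample $g$, runs in time polynomial in $2^d$ and the input length, and outputs a threshold circuit $\varphi$ with at most $2^d$ gates. Whenever $|\langle g,F\rangle|\ge2^{-L}$ for some $F\in\mathcal F$, it must satisfy

$$\Pr\big[\,|\langle g,\varphi\rangle|\ge2^{-d}\,\big]\ge2^{-d}.$$

We compose finders by choosing a circuit $\psi$, running a finder on the pointwise product $g\psi$, and multiplying its output by $\psi$. This is valid because $\langle g\psi,\varphi\rangle=\langle g,\psi\varphi\rangle$. On the zero sample, every procedure returns a constant.

## 3 On Formulae of Bounded Width

Section 3.1 states the goal and gives two consequences of Theorem 3. Section 3.2 constructs weights on terms, and Section 3.3 uses them to reduce the number of terms. Section 3.4 iterates the reduction.

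### 3.1 Goal and Notations

Fix integers $1\le W\le n$ and $1\le k\le s$. Let $\mathcal T$ be the set of terms of width at most $W$. Put $N=|\mathcal T|\le(2n+1)^W$ and $u=W\ell$, so that $u\ge\log N$ and $u\ge1+\ln N$. Our goal is a finder for

$$\mathcal F_{k,W}=\{F_S:S\subseteq\mathcal T,\ |S|\le k\}.$$

▶ **Claim 6.** *Let $S$ be a set of at most $\max(s,2n)$ boolean functions, and let $B\ge1$ be an integer. Suppose that at most $B$ of the functions equal $1$ at each point of the support of $g$, and that $|\langle g,F_S\rangle|\ge2^{-L}$. Put $p=\lfloor C_0\sqrt{BL}\rfloor$. Then some $I\subseteq S$ with $|I|\le p$ satisfies $|\langle g,T_I\rangle|\ge2^{-L-2-p\ell}$.*

**Proof.** Let $V=\sum_{T\in S}T$ and take $Q$ from Theorem 3. Then $|\langle g,Q(V)\rangle|\ge2^{-L-1}$. We have $\binom Vj=\sum_{|I|=j}T_I$. By (2), $Q(V)$ is therefore a linear combination of products $T_I$ with $|I|\le p$. Its coefficients have absolute sum at most $2(2|S|+1)^p\le2^{1+p\ell}$, and the claim follows. ◀

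▶ **Claim 7.** *Suppose $|\langle g,F_S\rangle|\ge2^{-L-1}$. Let $B\ge1$ be an integer and put $p=\lfloor C_0\sqrt{BL}\rfloor$. Then some $\rho\in[0,1]$ with $\rho\le p/B$ satisfies*

$$|\langle g,F_S^\rho\rangle|\ge2^{-L-3}(4B+1)^{-p}.$$

**Proof.** Assign the members of $S$ independently and uniformly to $B$ blocks. Let $y_i$ be the OR of block $i$, and let $V=\sum_iy_i\le B$. For every assignment, $|Q(V)-F_S|\le2^{-L-2}$ pointwise. Hence $|\langle g,\mathbf E[Q(V)]\rangle|\ge2^{-L-2}$.

For every set $J$ of blocks,

$$\mathbf E\prod_{i\in J}y_i=\sum_{J'\subseteq J}(-1)^{|J'|}\,\mathbf E\prod_{i\in J'}(1-y_i)=\sum_{J'\subseteq J}(-1)^{|J'|}F_S^{|J'|/B}.$$

By (2), $\mathbf E[Q(V)]$ is a combination of the functions $F_S^{j/B}$ with $j\le\min(p,B)$. Its coefficients have absolute sum at most $\sum_{j\le p}2^{j+1}B^j2^j\le2(4B+1)^p$. ◀

Two applications of Claim 6 give the base of our induction.

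▶ **Proposition 8.** *The class $\mathcal F_{k,W}$ has a finder at level $L$ of cost $\lesssim\sqrt{W(k+L)L}$.*

**Proof.** Claim 6 with $B=k$ gives a term $C$ of width at most $B_1=\lceil C_0W\sqrt{kL}\rceil$ with $|\langle g,C\rangle|\ge2^{-L_1}$, where $L_1\lesssim\sqrt{(k+L)L}$. Now $C=F_{S_1}$, where $S_1$ consists of the negations of its literals. Apply Claim 6 to $S_1$ with $B=B_1$. This gives a term of width at most

$$p_1=\lfloor C_0\sqrt{B_1L_1}\rfloor\lesssim\sqrt{W(k+L)L}$$

whose correlation with $g$ is at least $2^{-L_1-2-p_1\ell}$ in absolute value. The finder outputs a uniformly random term of width at most $p_1$. There are at most $(2n+1)^{p_1}$ such terms. ◀

### 3.2 Finding Stable Weights

Fix positive integers $\lambda,q,a$ and let $\theta=3q\lambda/a$. For nonnegative weights $w$ on $\mathcal T$, define

$$w[x]=\sum_{T\in\mathcal T}w(T)T(x),\qquad G_w=\{x:w[x]\le\lambda\},\qquad\nu(F)=\mu(G_wF).$$

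The function $G_w$ is a threshold circuit with $N+1$ gates.

For a sequence $I=(T_1,\dots,T_j)$ of terms, let $I_i$ be its prefix of length $i$. For $T\in\mathcal T$ put

$$\pi_I(T)=\frac{\nu(T_I\,T)}{\nu(T_I)},\qquad c_I(T)=\sum_{i=0}^j\pi_{I_i}(T),$$

with $\pi_I=0$ when $\nu(T_I)=0$. These quantities depend on $g$ and $w$, but not on the unknown set $S$. Since $\nu$ is supported on $G_w$,

$$\sum_{T\in\mathcal T}w(T)\,\pi_I(T)\le\lambda\quad\text{for every }I. \tag{3}$$

We call $w$ *stable* for $S$ if the following two conditions hold.

- **(S1)** $\mu\big(F_S\cdot(1-G_w)\big)\le2^{-L-1}$.
- **(S2)** $\sum_{T\in S}\min(c_I(T),\theta)\le3q\lambda$ for every sequence $I$ of fewer than $q$ terms of $\mathcal T$.

---

**Algorithm 1: The weight-guesser.**

**Input:** a signed sample $g$ and the parameters $k,W,\lambda,q,a$.

**Output:** weights $w$ on $\mathcal T$.

1. Set $w(T)=1/N$ for all $T\in\mathcal T$.
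2. For at most $3ku$ rounds, perform one of the following three actions, chosen uniformly.
   - *Stop.* Go to Step 3.
   - *Demote.* Draw $z$ from $\mu$, and set $w(T)=0$ for all $T$ with $T(z)=1$.
   - *Promote.* Choose uniformly a sequence $I$ of fewer than $q$ terms of $\mathcal T$. Compute $t(T)=\min(c_I(T)/\theta,1)$ for all $T$ from the current weights. Then multiply each $w(T)$ by $1+t(T)$.
3. Output $w$.

**End Algorithm**

---

With exact rational arithmetic, the algorithm runs in time polynomial in $N$, its parameters and the length of $g$.

▶ **Proposition 9.** *For every $S\subseteq\mathcal T$ with $|S|\le k$, the output of Algorithm 1 is stable for $S$ with probability at least $\frac13\,2^{-\xi ku}$, where*

$$\xi=\max\Big(\frac{L+3}{\lambda},\ \frac{3(qu+2)}{a}\Big).$$

**Proof.** For weights that are positive on $S$, consider the potential

$$\Phi=\sum_{T\in\mathcal T}w(T)-\sum_{T\in S}\ln w(T).$$

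It is nonnegative because $v\ge\ln v$ for $v>0$. Its initial value is $1+|S|\ln N\le ku$. We show that whenever $w$ is not stable, some action lowers $\Phi$ and keeps $w$ positive on $S$.

Suppose (S1) fails. With probability at least $\frac13\,2^{-L-1}\ge2^{-\xi\lambda}$, the algorithm demotes at a point $z$ with $F_S(z)=1$ and $w[z]>\lambda$. No term of $S$ is satisfied by $z$. So the weights on $S$ are unchanged, and $\Phi$ drops by at least $\lambda$.

Suppose (S2) fails for $I$. There are at most $N^q$ sequences, so the algorithm promotes with this $I$ with probability at least $\frac13N^{-q}\ge2^{-\xi a/3}$. By (3) and the failure of (S2),

$$\sum_{T\in\mathcal T}w(T)t(T)\le\frac{q\lambda}{\theta}=\frac a3,\qquad\sum_{T\in S}t(T)>\frac{3q\lambda}{\theta}=a.$$

Since $\ln(1+t)\ge t\ln2$ on $[0,1]$, the potential drops by at least $a\ln2-a/3\ge a/3$.

In either case there is a number $\Delta\ge\frac13$ such that $\Phi$ drops by at least $\Delta$ with probability at least $2^{-\xi\Delta}$. If $w$ is already stable, the algorithm stops with probability at least $\frac13$. Induction on the number of remaining rounds now shows that, from a state with potential $\Phi$ and at least $3\Phi$ rounds left, the output is stable with probability at least $\frac13\,2^{-\xi\Phi}$. Apply this to the initial state. ◀

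### 3.3 Reducing the Number of Terms

Stability allows us to cut off an inclusion-exclusion expansion after $q$ steps.

▶ **Proposition 10.** *Let $w$ be stable for $S\subseteq\mathcal T$, where $|S|\le k$. Let $\rho\in[0,1]$ satisfy $17\lambda\rho\le q$, and suppose $|\langle gG_w,F_S^\rho\rangle|\ge2^{-L_1}$ with $L_1+1\le q$. Then there are a sequence $I$ of fewer than $q$ terms of $S$, a set $U\subseteq S$ with $|U|\le a$, and numbers $r_T\in[0,\rho]$ such that*

$$\Big|\Big\langle gG_wT_I,\ \prod_{T\in U}(1-r_TT)\Big\rangle\Big|\ge2^{-L_1-1-q\ell}.$$

**Proof.** For a sequence $I$ of fewer than $q$ terms of $S$, define

$$U_I=\{T\in S:c_I(T)>\theta\},\qquad A_I=\{T\in S\setminus U_I:T\text{ does not occur in }I\}.$$

By (S2), $|U_I|\le3q\lambda/\theta=a$. The set $U_I$ can only grow when $I$ is extended.

Call $I=(T_1,\dots,T_j)$ with $j\le q$ *admissible* if $T_{i+1}\in A_{I_i}$ for all $i<j$. All sums over $I$ below range over admissible sequences. Put $C_\emptyset=U_\emptyset$. For admissible $I$ of length $1\le j<q$, put $C_I=(A_{I_{j-1}}\setminus\{T_j\})\cap U_I$. We then have the disjoint unions

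$$S=C_\emptyset\sqcup A_\emptyset,\qquad A_{I_{j-1}}\setminus\{T_j\}=C_I\sqcup A_I. \tag{4}$$

In particular, $C_{I_0},\dots,C_{I_j}$ are disjoint subsets of $U_I$.

*The expansion.* Differentiating $F_A^r$ with respect to $r$ gives

$$F_A^r=1-\int_0^r\sum_{T\in A}T\cdot F_{A\setminus\{T\}}^{r'}\,dr'. \tag{5}$$

Let $r_0=\rho$ and write $F_S^\rho=F_{C_\emptyset}^{r_0}F_{A_\emptyset}^{r_0}$. Apply (5) to the second factor, split each integrand by (4), and repeat on the factor indexed by $A_I$. After $q$ applications of (5) we obtain

$$F_S^\rho=\sum_{j=0}^{q-1}(-1)^j\sum_{|I|=j}T_I\int_{r_0\ge r_1\ge\dots\ge r_j\ge0}\ \prod_{i=0}^jF_{C_{I_i}}^{r_i}\,dr_1\cdots dr_j\ +\ E. \tag{6}$$

For $j=0$ the integral means its integrand. Up to sign, the remainder $E$ is a sum over $|I|=q$ of $T_I$ times the integral of a $[0,1]$-valued function over a simplex of volume $\rho^q/q!$. Therefore

$$\nu(|E|)\le\frac{\rho^q}{q!}\sum_{|I|=q}\nu(T_I). \tag{7}$$

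*The remainder.* Let $m_J=\sum_{T\in A_J}\pi_J(T)$. Fix an admissible $I$ of length $q$ and a term $T\in S$. The indices $i<q$ with $T\notin U_{I_i}$ form an initial segment. If this segment is nonempty and ends at $i^*$, the sum of $\pi_{I_i}(T)$ over it equals $c_{I_{i^*}}(T)$, which is at most $\min(c_{I_{q-1}}(T),\theta)$. Summing over $T$ and using (S2) gives

$$\sum_{i=0}^{q-1}m_{I_i}\le3q\lambda.$$

By the inequality of arithmetic and geometric means, $\prod_{i<q}m_{I_i}\le(3\lambda)^q$. If $\nu(T_I)>0$, then every $m_{I_i}$ is positive and

$$\nu(T_I)=\nu(1)\prod_{i<q}\pi_{I_i}(T_{i+1})\le(3\lambda)^q\prod_{i<q}\frac{\pi_{I_i}(T_{i+1})}{m_{I_i}}.$$

For each prefix $J$ with $m_J>0$, the ratios $\pi_J(T)/m_J$ sum to one over $T\in A_J$. So the last product sums to at most one over all such $I$. Now (7) yields

$$|\langle gG_w,E\rangle|\le\nu(|E|)\le\frac{(3\lambda\rho)^q}{q!}\le\Big(\frac{3e\lambda\rho}{q}\Big)^q\le2^{-q}\le2^{-L_1-1}.$$

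*Choosing a summand.* The main part of (6) thus has correlation at least $2^{-L_1-1}$ with $gG_w$ in absolute value. It involves at most $(k+1)^q\le2^{q\ell}$ sequences, and each domain of integration has volume at most one. Hence some $I$ and some $r_1,\dots,r_j$ give correlation at least $2^{-L_1-1-q\ell}$. Take $U=\bigcup_iC_{I_i}$ and let $r_T=r_i$ for $T\in C_{I_i}$. ◀

We now choose the parameters. Note that the new number of terms $k'$ does not depend on $k$.

▶ **Proposition 11.** *Let $L\le k$, and let $\sigma$ be an integer with $1\le\sigma\le2s$. There are integers $k'\lesssim L\sigma^2W$ and $L'\lesssim L\sigma$, and a randomized algorithm with the following properties. It runs in time polynomial in $N$, $s$ and the length of $g$, and outputs a threshold circuit $\psi$ with $O(N)$ gates. If $S\subseteq\mathcal T$, $|S|\le k$ and $|\langle g,F_S\rangle|\ge2^{-L}$, then with probability at least $2^{-d'}$, where*

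$$d'\lesssim kW/\sigma^2+L\sigma W,$$

*there is $S'\subseteq S$ with $|S'|\le k'$ and $|\langle g\psi,F_{S'}\rangle|\ge2^{-L'}$.*

**Proof.** Set

$$\lambda=L\sigma^2,\qquad p=C_0L\sigma,\qquad L_1=L+3+p\lceil\log(4\lambda+1)\rceil,\qquad q=17L_1,$$

$$a=qu\sigma^2,\qquad L'=L_1+2+q\ell,\qquad k'=6C_0qu\sigma+L'.$$

Since $\lambda\le4s^3$, we have $q,L'\lesssim L\sigma$ and $k'\lesssim L\sigma^2W$.

Run Algorithm 1, choose uniformly a sequence $I$ of fewer than $q$ terms of $\mathcal T$, and output $\psi=G_wT_I$. With these parameters $\xi\le9/\sigma^2$. So by Proposition 9, $w$ is stable for $S$ with probability at least $\frac13\,2^{-9ku/\sigma^2}$. Assume that it is.

By (S1), $|\langle gG_w,F_S\rangle|\ge2^{-L-1}$. Claim 7 with $B=\lambda$ gives $\rho\le p/\lambda=C_0/\sigma$ such that $|\langle gG_w,F_S^\rho\rangle|\ge2^{-L_1}$. Since $\lambda\rho\le p\le L_1$, Proposition 10 applies. The algorithm chooses the sequence supplied by that proposition with probability at least $2^{-qu}$. In that event,

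$$\Big|\Big\langle g\psi,\prod_{T\in U}(1-r_TT)\Big\rangle\Big|\ge2\cdot2^{-L'}.$$

The product equals $\mathbf E[F_{S'}]$, where $S'$ contains each $T\in U$ independently with probability $r_T$. As $k'\ge6\rho a$ and $k'\ge L'$,

$$\Pr[|S'|\ge k']\le\binom a{k'}\rho^{k'}\le\Big(\frac{e\rho a}{k'}\Big)^{k'}\le2^{-L'}.$$

Every correlation is at most one in absolute value. So the outcomes with $|S'|\ge k'$ contribute at most $2^{-L'}$, and some outcome with $|S'|<k'$ has the required correlation. The overall success probability is at least $\frac13\,2^{-9ku/\sigma^2-qu}$. ◀

### 3.4 The Result for Bounded Width

Induction on (1) shows that $\frac13\le\alpha_h\le\frac12$, $\gamma_h\le2$ and $\alpha_h+\gamma_h\ge1$ for all $h$, and that $\gamma_h\ge1$ for $h\ge1$.

▶ **Proposition 12.** *For every fixed $h\ge0$ and all $k\le s$, $W\le n$ and $L\ge1$, the class $\mathcal F_{k,W}$ has a finder at level $L$ of cost*

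$$\lesssim W^{\gamma_h}(k+L)^{\alpha_h}L^{1-\alpha_h}.$$

**Proof.** The case $h=0$ is Proposition 8. Assume the statement for $h$. Write $\alpha,\gamma$ for $\alpha_h,\gamma_h$, write $\alpha',\gamma'$ for $\alpha_{h+1},\gamma_{h+1}$, and put $K=(k+L)/L$. We need a finder of cost $\lesssim LK^{\alpha'}W^{\gamma'}$.

If $K\le2W^{3/2}$, then $K^{1/2-\alpha'}\le K^{1/6}\le2W^{1/4}\le2W^{\gamma'-1/2}$. So Proposition 8, which has cost $\lesssim L\sqrt{KW}$, suffices.

Otherwise $L\le k$, and

$$\sigma_0=\big(KW^{1-\alpha-\gamma}\big)^{1/(3+\alpha)}$$

lies in $[1,2s]$. Apply Proposition 11 with an integer $\sigma\le2s$ in $[\sigma_0,2\sigma_0]$. Then run on $g\psi$ the finder for $\mathcal F_{\min(k',s),W}$ at level $L'$ given by the induction hypothesis. That finder has cost

$$\lesssim W^\gamma(L\sigma^2W)^\alpha(L\sigma)^{1-\alpha}=L\sigma^{1+\alpha}W^{\alpha+\gamma}.$$

The right side is at least $L\sigma W$. The composed finder therefore has cost

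$$\lesssim\frac{LKW}{\sigma^2}+L\sigma^{1+\alpha}W^{\alpha+\gamma}.$$

At $\sigma=\sigma_0$, both summands equal $LK^{(1+\alpha)/(3+\alpha)}W^{(1+3\alpha+2\gamma)/(3+\alpha)}=LK^{\alpha'}W^{\gamma'}$. ◀

## 4 Learning DNF Formulae

Let $\mathcal F_s$ be the class of all $F_S$ with at most $s$ terms of any width. Terms containing both a variable and its negation may be dropped. We first reduce $\mathcal F_s$ to bounded width.

▶ **Proposition 13.** *If $\mathcal F_{s,W}$ has a finder of cost $d$ at level $L+2$, then $\mathcal F_s$ has a finder at level $L$ of cost $\lesssim d+W+nL/W$.*

**Proof.** Let $\eta=2^{-L-2}/(s(n+1))$. We build a tree whose nodes are pairs $(X,P)$, where $P$ is a term satisfied by every point of $X$. The root consists of the whole cube and the empty term.

At a node $(X,P)$, start with $X_0=X$. While there is a term $C$ on exactly $W$ variables outside $P$ with $\mu(X_0\cap C)\ge\eta\mu(X)$, create the child $(X_0\cap C,P\wedge C)$ and remove $X_0\cap C$ from $X_0$. Such terms are found by exhaustive search. The final set $X_0$ is the *cell* of the node.

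Each node has at most $1/\eta$ children, and the depth is at most $n/W$. So the cells partition the cube into at most $M=2\eta^{-n/W}$ parts, and $\log M\lesssim nL/W$. Each cell is an AND of at most $(n+1)/\eta$ terms and negated terms. The tree is computed in time polynomial in $M$, $(2n)^W$ and the length of $g$.

Suppose $|\langle g,F_S\rangle|\ge2^{-L}$. For the cell $\psi$ of a node $(X,P)$, form $S_\psi$ as follows. Substitute the values fixed by $P$ into the terms of $S$, and delete every term that is falsified or still has at least $W$ literals. A term deleted for its width implies a term on exactly $W$ variables outside $P$, so it holds on mass less than $\eta\mu(X)$ inside the cell. Thus $F_S$ and $F_{S_\psi}$ differ inside the cell on mass at most $s\eta\mu(X)$.

The sets $X$ at any one depth are disjoint, so these masses sum to at most $s\eta(n+1)=2^{-L-2}$. Therefore

$$\sum_\psi|\langle g\psi,F_{S_\psi}\rangle|\ge3\cdot2^{-L-2}.$$

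The cells with $\|g\psi\|<2^{-L-2}/M$ contribute at most $2^{-L-2}$ to this sum. So do the cells with $|\langle g\psi,F_{S_\psi}\rangle|<2^{-L-2}\|g\psi\|$. Hence some cell is of neither kind.

Choose a cell $\psi$ uniformly, run the given finder on $g\psi/\|g\psi\|$, and multiply its output by $\psi$. With probability at least $2^{-d}/M$, the result has correlation at least $2^{-d-L-2}/M$ with $g$ in absolute value. ◀

▶ **Proposition 14.** *For every fixed $h\ge0$, the class $\mathcal F_s$ has a finder at level $L$ of cost $\lesssim Ld_h$.*

**Proof.** Write $\alpha=\alpha_h$ and $\gamma=\gamma_h$. If $s^\alpha>n$, then $d_h>n$. In that case output the indicator of a point $z$ maximizing $|g(z)|$, which satisfies $|g(z)|\ge2^{-L-n}$ under the promise. From now on assume $s^\alpha\le n$.

For $h\ge1$, take $W=\lceil(n/s^\alpha)^{1/(1+\gamma)}\rceil$. Since $\gamma\ge1$, Propositions 12 and 13 give cost

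$$\lesssim L\,(W^\gamma s^\alpha+n/W)\lesssim Ld_h.$$

For $h=0$ the exhaustive search can be too slow, and we use the elimination technique of [10, 8] instead. Claim 6 with $B=s$ gives a term $C$ with $|\langle g,C\rangle|\ge2^{-L_1}$, where

$$L_1=L+2+\lfloor C_0\sqrt{sL}\rfloor\ell\lesssim L\sqrt s.$$

Let $R=\lceil n^{2/3}L_1^{1/3}\rceil$. Keep a set $A$ of literals, initially all $2n$, and let $G$ be the set of points that falsify at most $R$ literals of $A$. In each of at most $2n$ rounds, stop with probability $\frac12$. Otherwise draw $z$ from $\mu$ and delete from $A$ the literals that $z$ falsifies.

As long as $\mu(C\cdot(1-G))>2^{-L_1-1}$, a round draws a point of $C\setminus G$ with probability at least $2^{-L_1-2}$. Such a round deletes more than $R$ literals, none of them in $C$, so it can occur at most $2n/R$ times. Hence with probability at least $\frac12\,2^{-(L_1+2)2n/R}$, the process ends with all literals of $C$ still in $A$ and with $|\langle gG,C\rangle|\ge2^{-L_1-1}$.

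In that event, apply Claim 6 to $gG$ and the negated literals of $C$, with $B=R$. It gives a term of width at most $p=\lfloor C_0\sqrt{R(L_1+1)}\rfloor$ whose correlation with $gG$ is at least $2^{-L_1-3-p\ell}$ in absolute value. The finder outputs $G$ times a uniformly random term of width at most $p$. Its cost is

$$\lesssim nL_1/R+\sqrt{RL_1}+L_1\lesssim L\big((ns)^{1/3}+\sqrt s\big)\lesssim Ld_0,$$

where the last step uses $s\le n^2$. ◀

It remains to turn a finder into a learner. We use potential-based agnostic boosting [16, 13], and include the argument for completeness.

**Proof of Theorem 1.** Let $L=\lceil\log(6/\epsilon)\rceil$. Take the finder of Proposition 14, and let $d\ge L+\ell$ be an integer bound on its cost with $d\lesssim Ld_h$. Put $\tau=2^{-d}$. Draw a sample $Z=((x^i,b_i))_{i\le m}$ of the size given by Theorem 4 for $M=2^{3d}+s+1$, and let $y_i=2b_i-1$.

Let $\omega(v)=\min(1,\max(0,1-v))$. We maintain a real function $H$, initially zero, together with

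$$f_0(x)=\mathbf 1[H(x)\ge0],\qquad g(x)=\frac1m\sum_{i:\,x^i=x}y_i\,\omega\big(y_iH(x^i)\big).$$

In each round, run the finder on $g$ independently $\lceil2^d\ln(2^{2d+2}/\delta)\rceil$ times. The candidates are its outputs and the current $f_0$. If some candidate $\varphi$ has $|\langle g,\varphi\rangle|\ge\tau$, add $\pm\tau\varphi$ to $H$, using the sign of $\langle g,\varphi\rangle$. Otherwise stop and output $f_0$.

*Running time.* Let $\Psi(v)=\int_v^\infty\omega\ge0$. Then $\Psi(0)=\frac12$, and $\Psi(v+t)\le\Psi(v)-\omega(v)t+t^2/2$ because $\omega$ is $1$-Lipschitz. So each update lowers $\frac1m\sum_i\Psi(y_iH(x^i))$ by at least $\tau^2/2$, and there are at most $2^{2d}$ updates. Each adds at most $2^d$ gates, so $f_0$ has at most $M$ gates. The total time is $\mathrm{poly}(2^d,\log(1/\delta))$.

*Error.* In a round where some $F\in\mathcal F_s$ has $|\langle g,F\rangle|\ge2^{-L}$, the algorithm stops with probability at most $\delta\,2^{-2d-2}$. By a union bound over the rounds, with probability at least $1-\delta/2$ the final $g$ satisfies

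$$|\langle g,F\rangle|<2^{-L}\quad\text{for all }F\in\mathcal F_s\cup\{f_0\}. \tag{8}$$

Let $f=F_\emptyset-F_S$ be an optimal DNF formula. Then

$$\widehat{\mathrm{er}}_Z(f_0)-\widehat{\mathrm{er}}_Z(f)=\frac1m\sum_iy_i\big(f(x^i)-f_0(x^i)\big).$$

A summand is positive only where $f_0$ errs. There $y_iH(x^i)\le0$, so $\omega(y_iH(x^i))=1$. Multiplying any other summand by a number in $[0,1]$ cannot decrease it. Hence the difference is at most $\langle g,f-f_0\rangle$, which by (8) is less than $3\cdot2^{-L}\le\epsilon/2$.

Both $f$ and $f_0$ are threshold circuits with at most $M$ gates. Theorem 4 therefore gives $\mathrm{er}_D(f_0)\le\mathrm{opt}+\epsilon$, with total failure probability at most $\delta$. ◀

**Proof of Corollary 2.** We may assume $\kappa\ge1$. The map $\alpha\mapsto(1+\alpha)/(3+\alpha)$ is a contraction of $[0,1]$ with fixed point $\sqrt2-1=1/(1+\sqrt2)$. So we can fix $h$ with $\alpha_h\kappa<1$. For $s=O(n^\kappa)$ we then have $d_h=O(n^{1-3c})$ with some constant $c>0$. Part 1 follows from Theorem 1.

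For part 2, negate the labels if necessary so that the top gate is an OR. The target is then an OR of functions $F_1,\dots,F_t\in\mathcal F_s$ with $t\le s=\lceil3n^\kappa\rceil$. Run the same algorithm with $L=\lceil\log((4s+2)/\epsilon)\rceil$.

The final $g$ is nonnegative where the target is $1$ and nonpositive elsewhere. By (8), its positive part has mass at most $\sum_j\langle g,F_j\rangle\le s2^{-L}$. Since $|\langle g,1\rangle|<2^{-L}$, its negative part has mass at most $(s+1)2^{-L}$. Every misclassified example contributes $1/m$ to $\|g\|$, so

$$\widehat{\mathrm{er}}_Z(f_0)\le\|g\|\le(2s+1)2^{-L}\le\epsilon/2.$$

Theorem 4 now gives $\mathrm{er}_D(f_0)\le\epsilon$, with total failure probability at most $\delta$. ◀
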